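# Hybrid tree search with small-space heuristics: threshold-free quantum speed-ups for exponential trees of any shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer with $\kappa n$ qubits, $\kappa<1$, cannot hold an assignment to $n$ variables. Such a device was known to speed up backtracking when the search tree has many large subtrees that fit on it. We show that no condition on the shape of the tree is needed. Take any backtracking algorithm whose pruning and branching rules are functions of the instance and the current partial assignment, computable in polynomial time and $o(n/\log n)$ workspace. For all $\kappa,\lambda>0$ there is an $\varepsilon>0$ such that a classical computer with a $\kappa n$-qubit device solves every instance in expected time $O(2^{-\varepsilon n}T+2^{\lambda n})$, where $T$ is the number of vertices the classical algorithm visits. This covers DPLL with the usual counting heuristics on arbitrary polynomial-size CNF formulas. Our $\varepsilon$ is doubly exponentially small in $1/\kappa$. For algorithms that obey the same restrictions and repeat a random descent with success probability $p$, we obtain time $2^{o(n)}\max\{p^{-1/2},\,2^{-\kappa n/2}p^{-1}\}$. This covers PPSZ with fixed implication strength on all $k$-CNF formulas. All speed-ups are relative to the given classical algorithm, and no QRAM is used.

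## 1 Introduction

Qubits are likely to stay far scarcer than classical bits, so the instances we want to solve will often be larger than the quantum computer at hand. Dunjko, Ge and Cirac [1] asked whether $\kappa n$ qubits can help with a search problem of size $n$, however small the constant $\kappa$ is. They obtained such a *threshold-free* polynomial speed-up for the derandomized algorithm of Schöning. Ge and Dunjko [2] did the same for Eppstein's algorithm for Hamiltonian cycles in cubic graphs.

For a full-size quantum computer much more is known. Montanaro's quantum backtracking [3], extended by Ambainis and Kokainis [4], speeds up any backtracking algorithm almost quadratically, instance by instance. It is natural to ask whether a small device can also speed up backtracking regardless of the tree.

Rennela, Brand, Laarman and Dunjko [5] studied this question. Their scheme explores the top of the tree classically and delegates the subtrees that fit on the device. They identified two obstacles. The delegated subtrees may be too small to matter, and recovering an assignment from a short description seems to need as much space as storing it. They obtained a speed-up for PPSZ on formulas of bounded index width, under an assumption on the variable order. For DPLL their speed-up was conditional on the shape of the tree. Other hybrid schemes [6, 7] save circuit depth rather than width.

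Here we remove both obstacles for *frugal* algorithms, whose rules read the instance and the partial assignment and run in polynomial time and $o(n/\log n)$ workspace. Our contributions are the following.

- Every frugal backtracking algorithm has a threshold-free polynomial speed-up on all instances where it visits exponentially many vertices (Theorem 3.6 and Corollary 3.7).
- This holds in particular for DPLL with unit propagation, pure literals and counting heuristics, on polynomial-size CNF formulas of any clause width (Corollary 4.1).
- Frugal algorithms that repeat a random descent gain a factor $2^{\kappa n/2-o(n)}$, until the full quadratic speed-up is reached. For PPSZ of fixed strength this needs no assumption on the $k$-CNF formula or on the variable orders (Theorem 4.2 and Corollary 4.3).

The main tool recomputes a long path from short hashes, in much less space than the path occupies. It builds on the tree evaluation procedure of Cook and Mertz [8, 9], which Williams [10] used to simulate time in small space. It also uses Savitch's midpoint recursion [11] and isolation by hashing [12].

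As in [1, 2, 5], we compare with a given classical algorithm. Preprints by OpenAI and Anthropic from October 2026 give $2^{o(n)}$-time algorithms for $k$-SAT with fixed $k$ (see [13, 14]), so we claim no asymptotic record for bounded clause width. For general CNF formulas with $m$ clauses, no classical $2^{(1-\delta)n}m^{O(1)}$ algorithm is known [13].

Section 2 fixes the model. Section 3 develops the hybrid algorithm, Section 4 applies it to satisfiability, and Section 5 discusses its limitations. The appendices contain the space-efficient subroutines.

## 2 Background

### 2.1 Backtracking algorithms and search trees

An instance $I$ has $n$ Boolean variables and length at most a fixed polynomial in $n$. A *partial assignment* is a set $A$ of literals with no complementary pair. We identify sets of literals with vectors in $\{0,1\}^{2n}$. Logarithms are binary, and $n$ is assumed large.

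A *backtracking algorithm* consists of a predicate $P$ and a heuristic $H$.

- $P(I,A)\in\{0,1,\bot\}$, and $P(I,A)\neq\bot$ when $A$ is total. If $P(I,A)\ne\bot$ then $A$ is a *leaf*. If $P(I,A)=1$ it is a *solution*.
- If $A$ is not a leaf, $H(I,A)$ consists of one or both literals of some unassigned variable, and $A$ is called *forced* or *guessed* accordingly. Its children are the sets $A\cup\{\xi\}$ with $\xi\in H(I,A)$.

Two downward paths from $A$ take opposite literals where they part, so they never meet again. The descendants of $A$, including $A$, therefore form a tree of depth at most $n$. We write $T(A)$ for its size and $T=T(\emptyset)$.

For a bit string $z$, let $A\cdot z$ be the vertex reached from $A$ by giving the successive variables chosen by $H$ the values $z_1,z_2,\dots$. It is undefined if one of these steps is not an edge of the tree.

**Definition 2.1.** A backtracking algorithm is *frugal* if $P$ and $H$ are computed by deterministic machines with read-only input $(I,A)$, in polynomial time and workspace $s$. Here $s=s(n)$ is space constructible, $s\ge\log n$ and $s=o(n/\log n)$.

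### 2.2 Quantum algorithms for tree search

We only run quantum backtracking on prefix-closed sets of strings, viewed as trees.

**Lemma 2.2** (Montanaro [3, Lemma 6 and Section 2.1], after Belovs [15]). *Let $\Lambda\subseteq\{0,1\}^{\le\ell}$ be prefix-closed, with some strings marked. Given an unmarked $x\in\Lambda$ and $M\ge1$, there is a test using $O(\sqrt{M\ell}\log(1/\delta))$ quantum walk steps with the following guarantees, each holding with probability at least $1-\delta$.*

1. *If $x$ has a marked descendant, it answers yes, whatever the value of $M$.*
2. *If $x$ has no marked descendant and at most $M$ descendants, it answers no.*

A walk step uses $O(1)$ calls to reversible circuits for membership and marking, and $\mathrm{poly}(\ell)$ other gates. Besides the ancillas of those circuits, the test uses $O(\ell+\log M)$ qubits, with an absolute constant. We obtain the circuits from small-space classical machines.

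**Lemma 2.3** (Lange, McKenzie and Tapp [16]). *Suppose a fixed deterministic machine computes a bit $F(u,z)$ from read-only inputs in workspace $S\ge\log(|u|+|z|)$. For each $u$, the map $|z,c\rangle\mapsto|z,c\oplus F(u,z)\rangle$ has a reversible circuit with $O(S)$ ancillas. Its gates can be listed in time $2^{O(S)}$ and workspace $O(S)$.*

Appendix B recalls both implementations. The *cost* of a circuit is the time needed to list its gates.

### 2.3 The hybrid model

A *hybrid algorithm* is a randomized classical algorithm with polynomial memory that may use a quantum device repeatedly. In each use it prepares the all-zero state, streams one-qubit and Toffoli gates to the device, and measures every qubit. Time counts classical steps plus gates. This is the non-adaptive model of [5].

Following [5], a speed-up over classical time $T$ is *threshold-free* if, for every $\kappa>0$, a hybrid algorithm with $\kappa n$ qubits runs in time $O(T^{1-\varepsilon})$ for some $\varepsilon>0$.

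## 3 Hybrid search for trees of arbitrary shape

Throughout this section we fix a frugal algorithm. Section 3.1 explains the strategy, and Sections 3.2 and 3.3 give two subroutines. Section 3.4 describes the algorithm at one scale, and Section 3.5 combines the scales.

### 3.1 Tree structure and short descriptions

Take a complete binary tree of depth $n/2$. From each of its leaves hang a comb of length $n/2$, that is, a path with a dead end attached at every vertex. For $\kappa<1/2$, a subtree with at most $\kappa n$ unassigned variables lies inside one comb. So does a subtree with at most $\kappa n$ branchings per path. Such subtrees have $O(n)$ vertices, so delegating them gains no exponential factor. The device has to start near the top and follow the combs in superposition without storing them.

We cut the depth into $h$ blocks. A block of a path is *light* if its top vertex has few descendants within the block, and *heavy* if it has very many.

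A path through light blocks is determined by short hashes, and we recompute it from them. Heavy blocks cannot be handled this way, but there are far fewer than $T$ of them. The device can therefore afford to report them to the classical computer, which restarts the search there.

Crossing light blocks must cost much less than the size of a heavy block, so we need a gap between light and heavy. A path meets at most $h$ blocks, and trying $h$ scales will produce such a gap.

### 3.2 Reconstructing paths in small space

Fix a *window length* $K\le n$, put $W=\lceil n/K\rceil$, and define
$$S(W)=\frac{n\log(2W)}{\sqrt W}+\sqrt W\,s\log n+W\log n .$$

Let $N(A)$ be the set of continuations of $A$ by one window. These are the sets $y$, disjoint from $A$, such that $A\cup y$ is a descendant of $A$ and either $|y|=K$, or $|y|<K$ and $A\cup y$ is a leaf.

Let $g$ be an $a\times2n$ matrix over $\mathbb F_2$ with $0\le a\le n$. Let $\eta=(\eta_1,\dots,\eta_J)$ be a sequence of $J\le W$ *hints* in $\{0,1\}^a$. A *path from $A_0$ with hints $\eta$* is a sequence $y_1,\dots,y_J$ such that
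$$y_j\in N(A_{j-1}),\qquad gy_j=\eta_j,\qquad A_j=A_{j-1}\cup y_j .$$
It is *isolated* if, for every $j$, no other $y\in N(A_{j-1})$ has $gy=\eta_j$.

**Theorem 3.1.** *For a frugal algorithm there is a deterministic machine with read-only input $(I,A_0,K,g,\eta)$ and workspace $O(S(W))$ that either fails or outputs the endpoint $A_J$ of a path with hints $\eta$. If an isolated path with these hints exists, it outputs that path's endpoint. The implied constant depends only on the algorithm.*

The output tape is write-only. As usual, a constant number of such machines can be composed in space $O(S(W))$ by recomputing output bits on demand. The proof is in Appendix A.

**Corollary 3.2.** *For a frugal algorithm, the following can be done in workspace $O(S(W))$.*

1. *If no vertex is guessed, find the unique leaf below $A$.*
2. *Decide whether $A\cdot z$ is defined, and if so compute it.*

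*Proof.* In the first case each $N(A)$ is a singleton, so apply Theorem 3.1 with $a=0$ and $J=W$.

For the second, add $z$ and $|A|$ to the instance and modify the algorithm. A vertex of size $|A|+i$, with $0\le i<|z|$, keeps only its child with value $z_{i+1}$. It becomes a leaf if it has no such child, and vertices of all other sizes become leaves. The modified algorithm is frugal and has no guessed vertex. Its leaf below $A$ has size $|A|+|z|$ exactly when $A\cdot z$ is defined, and then equals $A\cdot z$. ∎

### 3.3 Listing marked vertices

**Lemma 3.3.** *Let $\Lambda$ be as in Lemma 2.2, with $\ell=O(n)$ and with membership and marking circuits of cost $\Gamma$. Let $1\le M\le2^n$. There is a hybrid algorithm, using the qubits of that lemma's test, that outputs distinct marked strings in depth-first order and always ends within time $|\Lambda|\,\Gamma\sqrt M\,\mathrm{poly}(n)$.*

*Except with probability $|\Lambda|2^{-n^2}$, it outputs all marked strings, and at any moment when it has output $X$ strings it has spent time at most*
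$$\big(|\Lambda|/M+X+1\big)\,\Gamma\sqrt M\,\mathrm{poly}(n).$$

*Proof.* Run a classical depth-first search. At a marked string, output it and expand it. At an unmarked string, run the test with $\delta=2^{-n^2}$, and expand only if the answer is yes. Each visit costs $\Gamma\sqrt M\,\mathrm{poly}(n)$.

Suppose no guarantee of Lemma 2.2 is violated. Then no marked string is missed, and every expanded string has more than $M$ descendants or a marked descendant. There are at most $|\Lambda|/M$ strings of the first kind at each depth. An expanded string of the second kind is a prefix of an output string or lies on the current search path, so there are at most $(\ell+1)(X+1)$ of those. Every visited string other than the root is a child of an expanded one. ∎

### 3.4 The algorithm at one scale

Fix an integer $h\ge2$ and a constant $W$ that is a multiple of $h$. By adding constantly many unused variables we may assume that $W$ divides $n$. Put $L=n/h$ and $K=n/W$, so that a block of $L$ levels consists of $W/h$ windows. Let $B(w)$ be the set of descendants of $w$ at distance at most $L$.

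**Label trees.** Fix a vertex $v$, known to the classical computer, and a number $t\in\{0,\dots,h-2\}$ of blocks to be crossed by hints. Put $J=tW/h$ and draw the matrix $g$ uniformly at random.

For $\eta\in\{0,1\}^{aJ}$, let $\mathrm{Dec}(u,\eta)$ be the output of Theorem 3.1 started at $u$. We regard it as undefined if the machine fails or the output is not at distance $tL$ from $u$. For $t=0$ it equals $u$.

The *label tree* $\Lambda(v,t)$ consists of the following strings.

1. The strings $z$ with $|z|\le L$ and $v\cdot z$ defined. Such a label *names* $v\cdot z$.
2. The strings $z\eta'$ with $|z|=L$, $v\cdot z$ defined and $|\eta'|\le aJ$.
3. The strings $z\eta z'$ with $|z|=L$, $|\eta|=aJ$ and $|z'|\le L$, such that $w=\mathrm{Dec}(v\cdot z,\eta)$ and $w\cdot z'$ are defined. Such a label *names* $w\cdot z'$ and has *anchor* $w$.

This set is prefix-closed. An anchor $w$ determines the path from $v$ to $w$, hence $z$, the windows $y_j$, and the hints $\eta_j=gy_j$. So the labels with anchor $w$ share one prefix $z\eta$ and correspond bijectively to $B(w)$. Distinct anchors have the same depth, so there are at most $T(v)$ labels of type 3. Altogether,
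$$|\Lambda(v,t)|\le 2^{aW+2}\,T(v).\tag{1}$$

Next draw an independent, uniformly random affine map $f$ from fixed-length encodings of labels to $\mathbb F_2^{d}$. A label of type 3 is *sampled* if $f$ maps it to zero. These events are pairwise independent and have probability $2^{-d}$. A label is *marked* if it is sampled or names a solution.

**Parameters.** Membership, marking, names and anchors are computed by composing Corollary 3.2, Theorem 3.1 and Corollary 3.2 again. The resulting machine is fixed, uses space $O(S(W))$, and receives everything except the label as classical input.

For constant $W$, the last two terms of $S(W)$ are $o(n)$. By Lemma 2.3 there is therefore a constant $c$, depending only on the algorithm, such that the number of ancillas and the logarithm of the cost $\Gamma$ are both at most $cn\log(2W)/\sqrt W$ for large $n$.

Given a *scale* $0<\theta\le1/h$, let $W$ be the least multiple of $h$ with $c\log(2W)/\sqrt W\le\theta/16$, and put
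$$\theta'=\frac{\theta}{32W},\qquad a=\lceil\theta'n+\log n\rceil,\qquad d=\lfloor\theta n-\log n\rfloor,\qquad M=\lceil2^{\theta n/2}\rceil .$$
For large $n$,
$$\Gamma\le2^{\theta n/16},\qquad 2^{aW}\le2^{\theta n/16},\qquad n2^{-\theta n}\le2^{-d}\le2n2^{-\theta n}.\tag{2}$$
Labels have length at most $3L$, and both $\log M$ and the number of ancillas are at most $L$. Hence $c_0n/h$ qubits suffice, for an absolute constant $c_0$.

> **Algorithm 1: Search$(v)$**
>
> For $t=0,\dots,h-2$:
>
> 1. Draw fresh $g$ and $f$, and list the marked labels of $\Lambda(v,t)$ using Lemma 3.3.
> 2. When an output label names a solution, end the entire run and return that solution.
> 3. When an output label is the first in this listing with anchor $w$, call Search$(w)$ and then resume the listing.

A *run at scale $\theta$* is a call of Search on the root. Labels with the same anchor are output consecutively, and each recursive call descends by at least $L$ levels. So a run needs only polynomial classical memory.

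**Lemma 3.4.** *On every instance, a run at scale $\theta$ takes expected time at most $(2^{-\theta n/8}T+2^{\theta n/2})\,\mathrm{poly}(n)$.*

*Proof.* Each call of Search has a chain of callers, whose depths increase and are multiples of $L$. There are at most $2^h$ such depth sequences. One call invokes Search$(w)$ at most once for each $w$, because the depth of $w$ determines $t$. A vertex also determines its ancestors. So calls with the same depth sequence have distinct arguments at equal depth, and their subtrees are disjoint. In every execution, therefore,
$$\sum_{\text{calls Search}(v)}T(v)\le2^hT.\tag{3}$$

By (1) and (3), every execution makes $2^{O(n)}$ tests and takes time $2^{O(n)}$. Test errors thus have total probability $2^{-\Omega(n^2)}$ and add $o(1)$ to the expected time. We disregard them.

Let $X$ be the total number of sampled labels in all label trees whose listing is started. Conditioned on everything that happened before its $f$ is drawn, $\Lambda(v,t)$ has at most $2^{-d}T(v)$ sampled labels in expectation. So (3) gives $\mathbb E X\le h2^{h}2^{-d}T$.

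There are at most $X+1$ calls, $h(X+1)$ listings and $X+1$ outputs. By Lemma 3.3, (1) and (3), the expected time is at most
$$\Big(\frac{2^{aW}T}{M}+\mathbb EX+1\Big)\Gamma\sqrt M\,\mathrm{poly}(n).$$
By (2), the three terms are at most $2^{-\theta n/8}T$, $2^{-11\theta n/16}T$ and $2^{5\theta n/16}$, up to polynomial factors. ∎

Call a vertex $w$ *light* if $|B(w)|\le2^{\theta'n}$, and *heavy* if $|B(w)|\ge2^{\theta n}$. For a solution $x$, let $w_i$ be its ancestor at depth $iL$, and let $e\le h-1$ be least with $x\in B(w_e)$. We say that the scale $\theta$ *separates* $x$ if each of $w_1,\dots,w_e$ is light or heavy.

**Lemma 3.5.** *If $\theta$ separates some solution, then a run at scale $\theta$ returns a solution with probability $1-O(1/n)$.*

*Proof.* Let $x$ be a separated solution. We may again disregard test errors. If $e=0$, a label of type 1 names $x$ in the first listing.

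Otherwise, suppose Search$(w_i)$ is called with $i<e$, as it is for $i=0$. Let $i'$ be the least index above $i$ such that $w_{i'}$ is heavy or $i'=e$. Consider the listing with $t=i'-i-1$.

The vertices $w_{i+1},\dots,w_{i'-1}$ are light. Cut the path from $w_{i+1}$ to $w_{i'}$ into windows $y_1,\dots,y_J$, with starting vertices $A_0,\dots,A_{J-1}$. Each window lies within one block, so the vertices $A_{j-1}\cup y$ with $y\in N(A_{j-1})$ all belong to $B(w)$ for one light $w$. Hence $|N(A_{j-1})|\le2^{\theta'n}$.

Two distinct sets have the same image under $g$ with probability $2^{-a}$. So the path is isolated for the hints $\eta_j=gy_j$, except with probability $W2^{\theta'n-a}\le W/n$. In that case Theorem 3.1 gives $\mathrm{Dec}(w_{i+1},\eta)=w_{i'}$, and every vertex of $B(w_{i'})$ is named by a label.

If $i'=e$, the label naming $x$ is marked, so the run returns a solution. If not, $w_{i'}$ is heavy. The number of sampled labels with this anchor then has mean at least $n$, by (2), and variance at most its mean. By Chebyshev's inequality it is positive except with probability $1/n$. So Search$(w_{i'})$ is called, unless a solution has already been returned.

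A union bound over at most $h$ such steps completes the proof. ∎

### 3.5 Putting it together

**Theorem 3.6.** *For every frugal backtracking algorithm and all $\kappa,\lambda\in(0,1]$, there are an $\varepsilon>0$ and a hybrid algorithm with $\kappa n$ qubits that, on every instance, runs in expected time*
$$O\big(2^{-\varepsilon n}\,T+2^{\lambda n}\big).$$
*If the tree contains a solution, it returns one with probability $1-O(1/n)$. Otherwise it reports that there is none. It does not need to know $T$.*

*Proof.* Take $h=\lceil2c_0/\kappa\rceil+1$. Let $\theta_0=\min\{\lambda,1/h\}$ and $\theta_{q+1}=\theta_q'$. Perform one run at each of the scales $\theta_0,\dots,\theta_{h-1}$. By Lemma 3.4 the time bound holds with $\varepsilon=\theta_{h-1}/9$.

Let $x$ be any solution. The $h$ open intervals $(2^{\theta_{q+1}n},2^{\theta_qn})$ are disjoint, and there are at most $h-1$ numbers $|B(w_1)|,\dots,|B(w_e)|$. Some interval contains none of them. Its scale separates $x$, and Lemma 3.5 applies. ∎

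Since $T<2^{n+1}$, the time is $O(T^{1-\varepsilon})$ whenever $T\ge2^{2\lambda n}$, so the speed-up is threshold-free. Our choices give $W=O(\theta^{-3})$ and $\theta'=\Omega(\theta^4)$. Hence $\varepsilon\ge(c'\kappa\lambda)^{2^{O(1/\kappa)}}$, with $c'>0$ depending on the algorithm.

**Online algorithms.** A classical depth-first search stops at its first solution. Fix a polynomial-time rule for ordering children, and let $T'$ be the number of vertices this search visits. As in the full-size setting [4], we can compete with $T'$.

**Corollary 3.7.** *For frugal algorithms, Theorem 3.6 holds with $T'$ in place of $T$.*

*Proof.* The proof of Theorem 3.6 applies with any vertex $v$ as the root. Use it with $\lambda/2$, and let $C(U)$ be its expected-time bound for trees of size $U$.

To *probe* $v$ with budget $U$, run that algorithm $n^2$ times, cutting each attempt off at time $10\,C(U)$. Stop altogether if a solution is found. Declare $v$ *empty* if most attempts finish without one. By Markov's inequality and a Chernoff bound, two things hold except with probability $2^{-\Omega(n^2)}$. A subtree containing a solution is not declared empty. A subtree of size at most $U$ yields a solution or is declared empty.

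For $U=1,2,4,\dots,2^{n+1}$, perform the classical search, probing each vertex and skipping subtrees declared empty. If this search finishes, report that there is no solution. Move to the next $U$ after $2n+1$ probes.

Suppose $U\ge T'$. If there is no solution, the root is declared empty. Otherwise let $x$ be the first solution. A vertex that precedes $x$ and is not its ancestor has its whole subtree counted in $T'$, so it is declared empty when probed. A solution is therefore found within $2n+1$ probes.

The expected time is $C(2T')\,\mathrm{poly}(n)$. Decreasing $\varepsilon$ slightly absorbs the polynomial factor. ∎

## 4 Hybrid speed-ups for satisfiability

### 4.1 The DPLL algorithm family

Given a CNF formula and a partial assignment, logarithmic space suffices to detect a falsified clause or a satisfied formula, and to find the first unit clause or pure literal. It also suffices to count the remaining occurrences of a literal in clauses of each length.

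Branching by a static order, or by the DLIS, DLCS or MOMS counts, is therefore in logarithmic space. So is the Jeroslow–Wang rule, since iterated addition is. Each propagated literal counts as one forced vertex, so these versions of DPLL are frugal.

**Corollary 4.1.** *Consider DPLL with unit propagation, pure literals and a logarithmic-space branching rule that depends only on the formula and the partial assignment. Fix a polynomial bound on the formula size. For all $\kappa,\lambda>0$ there is an $\varepsilon>0$ such that every CNF formula on which DPLL visits $T'\ge2^{\lambda n}$ vertices is solved with bounded error, using $\kappa n$ qubits, in expected time $O((T')^{1-\varepsilon})$.*

### 4.2 Random descents and PPSZ

A *frugal random descent* is a frugal algorithm without guessed vertices whose instance includes a uniformly random string $R$ of polynomial length. It *succeeds* if its unique leaf is a solution. Here hints are unnecessary and the gain is much larger. We shorten $R$ by pairwise independence, in the spirit of Paturi and Pudlák [17].

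**Theorem 4.2.** *Fix $\kappa>0$ and a frugal random descent. Given a lower bound $p$ on its success probability, a hybrid algorithm with $\kappa n$ qubits finds a solution with probability at least $2/3$ in time*
$$2^{o(n)}\max\{p^{-1/2},\;2^{-\kappa n/2}p^{-1}\}.$$

*Proof.* Choose $W=\Theta(\min\{\sqrt n,\,n/(s\log n)\})$, so that $S(W)=o(n)$. Draw classically a uniformly random affine map $z\mapsto R(z)$ on seeds $z\in\mathbb F_2^{\nu}$. Each bit of $R(z)$ is computable in logarithmic space. By Corollary 3.2 and Lemma 2.3, success on $R(z)$ is decided by a reversible circuit with $o(n)$ ancillas and cost $2^{o(n)}$. We can therefore take
$$\nu=\min\{\lceil\log(1/p)\rceil,\ \kappa n-o(n)\}.$$

The strings $R(z)$ are uniform and pairwise independent. If the expected number of successful seeds is $\mu\ge2^\nu p$, then the second moment is at most $\mu+\mu^2$. So a successful seed exists with probability at least $\mu/(1+\mu)\ge2^\nu p/3$, using $2^\nu p\le2$.

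If one exists, Grover search [18] finds it with constant probability in $O(2^{\nu/2})$ calls. Repeat with $O(1/(2^\nu p))$ independent maps. The total time is $2^{o(n)}2^{-\nu/2}/p$. ∎

For example, suppose a frugal algorithm has at most $\beta$ guessed vertices on each path. Choosing children at random gives $p\ge2^{-\beta}$ whenever there is a solution. The quadratic bound $2^{\beta/2+o(n)}$ is then reached as soon as $\kappa n\ge\beta$.

PPSZ [19] processes the variables in random order. It sets a variable if a bounded number of clauses implies its value, and otherwise tosses a coin. That bound is its *strength*.

**Corollary 4.3.** *Fix $k$, the strength, and $\kappa>0$. On every $k$-CNF formula on which one PPSZ trial succeeds with probability at least a given $p$, a hybrid algorithm with $\kappa n$ qubits finds a satisfying assignment with probability at least $2/3$ in the time of Theorem 4.2.*

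*Proof.* Let $R$ give each variable a coin and a priority of $\lceil2\log n\rceil$ bits. With probability at least $1/2$ there are no ties, and conditioned on this the order is uniform. Finding the next variable takes logarithmic space. So does trying all constant-size sets of clauses and all assignments to their variables. This is a frugal random descent with success probability at least $p/2$. ∎

For satisfiable 3-CNF formulas and large fixed strength, $p\ge2^{-0.387n}$ [20, 21]. The hybrid version of PPSZ then runs in time $2^{(0.387-\kappa/2)n+o(n)}$ for every $0<\kappa\le0.387$.

## 5 Discussion

For frugal algorithms, the shape of an exponentially large tree is never an obstacle to a threshold-free speed-up. The shape conditions of [5] arise from using the device only on complete subtrees at the bottom of the tree. Our approach has three limitations.

**The size of the gain.** The exponent in Theorem 3.6 is far too small to be of practical use. It is open whether the factor $2^{\kappa n/2}$ of Theorem 4.2 is attainable on all sufficiently large trees.

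**The cost of one query.** Our reversible circuits have superpolynomial size. For logarithmic-space rules, $W=\Theta(n^{2/3})$ gives $O(n^{2/3}\log n)$ ancillas and $2^{O(n^{2/3}\log n)}$ gates for following a path. This is harmless in an exponential search, but gives nothing for trees of polynomial size.

**Frugality.** The circuits are built from the programs for $P$ and $H$, so we make no claim about black-box rules. Clause learning, history-dependent heuristics and rules that need linear workspace are not covered.

## References

1. V. Dunjko, Y. Ge, J. I. Cirac. Computational speedups using small quantum devices. *Phys. Rev. Lett.* 121, 250501 (2018).
2. Y. Ge, V. Dunjko. A hybrid algorithm framework for small quantum computers with application to finding Hamiltonian cycles. *J. Math. Phys.* 61, 012201 (2020).
3. A. Montanaro. Quantum walk speedup of backtracking algorithms. *Theory of Computing* 14 (2018). Numbering as in arXiv:1509.02374.
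4. A. Ambainis, M. Kokainis. Quantum algorithm for tree size estimation, with applications to backtracking and 2-player games. STOC 2017.
5. M. Rennela, S. Brand, A. Laarman, V. Dunjko. Hybrid divide-and-conquer approach for tree search algorithms. *Quantum* 7 (2023). arXiv:2007.07040.
6. K. E. C. Booth, B. O'Gorman, J. Marshall, S. Hadfield, E. Rieffel. Quantum-accelerated constraint programming. arXiv:2103.04502.
7. V. Eshaghian, S. Wilkening, J. Åberg, D. Gross. Runtime-coherence trade-offs for hybrid SAT-solvers. arXiv:2404.15235.
8. J. Cook, I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. STOC 2024.
9. O. Goldreich. On the Cook–Mertz tree evaluation procedure. ECCC, 2024.
10. R. Williams. Simulating time with square-root space. STOC 2025.
11. W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4 (1970).
12. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47 (1986).
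13. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
14. R. Majdoddin. Lowered crossover points of Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622.
15. A. Belovs. Quantum walks and electric networks. arXiv:1302.3143.
16. K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. *J. Comput. Syst. Sci.* 60 (2000).
17. R. Paturi, P. Pudlák. On the complexity of circuit satisfiability. STOC 2010.
18. M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.* 46 (1998).
19. R. Paturi, P. Pudlák, M. Saks, F. Zane. An improved exponential-time algorithm for $k$-SAT. *J. ACM* 52 (2005).
20. T. Hertli. 3-SAT faster and simpler: Unique-SAT bounds for PPSZ hold in general. *SIAM J. Comput.* 43 (2014).
21. T. Jiang, S. Cai. A better analysis for PPSZ for 3-SAT. arXiv:2607.10697.

## Appendix A: Proof of Theorem 3.1

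We express each window as a low-degree polynomial function of the earlier windows, and evaluate the resulting recurrence in small space.

### A.1 Evaluating polynomial recurrences

The shared registers and the sum over field elements below are due to Cook and Mertz [8]. Their procedure holds all arguments of a function at once, which here would be the entire path. We hold only the last $r$ arguments and fetch older ones when they are needed.

**Lemma A.1.** *Let $\mathbb F=\mathrm{GF}(2^q)$. For $j\le W$, let $G_j:(\mathbb F^m)^{j-1}\to\mathbb F^m$ be a polynomial map of total degree less than $2^q-1$, and define $Y_j=G_j(Y_1,\dots,Y_{j-1})$. Suppose one procedure evaluates any coordinate of any $G_j$, at any point, in space $\sigma$, given oracle access to the point's coordinates. Then for every $r\ge1$, any coordinate of any $Y_j$ is computable in space*
$$O\big(rmq+W(q+\log(mW))+(1+W/r)\sigma\big).$$

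*Proof.* Keep $r+1$ global registers in $\mathbb F^m$, and write $R_j$ for the one numbered $j\bmod(r+1)$. Call $i<j$ *near* $j$ if $i\ge j-r$, and *far* otherwise. The registers of $j$ and of its near indices are distinct.

We define a procedure Add$(j)$ that adds $Y_j$ to $R_j$ and leaves the other registers unchanged, whatever their initial contents.

> **Algorithm 2: Add$(j)$**
>
> For each nonzero $\alpha\in\mathbb F$:
>
> 1. For each near $i$, multiply $R_i$ by $\alpha$ and call Add$(i)$.
> 2. Add $G_j(Z_1,\dots,Z_{j-1})$ to $R_j$, one coordinate at a time, where $Z_i=R_i$ for near $i$ and $Z_i=Y_i$ for far $i$.
> 3. For each near $i$, call Add$(i)$ and divide $R_i$ by $\alpha$.

When step 2 needs a coordinate of a far $Y_i$, we read that coordinate of $R_i$, call Add$(i)$, read it again, and call Add$(i)$ once more. In characteristic two, the sum of the two readings is the required value, and all registers are restored.

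Correctness is by induction on $j$. Let $\rho_i$ be the initial content of a near register. In step 2 it holds $\alpha\rho_i+Y_i$, and step 3 restores it. The vector added to $R_j$ is thus a polynomial in $\alpha$ of degree less than $2^q-1$, with constant term $Y_j$. Now $\sum_{\alpha\ne0}\alpha^i=0$ for $0<i<2^q-1$, and $\sum_{\alpha\neq0}1=1$. So the total added is $Y_j$. Starting from zero registers computes $Y_j$.

The registers take $O(rmq)$ bits. Indices decrease along the call stack, so there are at most $W$ frames, each with $O(q+\log(mW))$ bits of counters. A suspended frame also holds the $\sigma$ bits of an evaluation only if it is waiting for a far call. A far call lowers the index by more than $r$, so there are at most $W/r$ such frames. The active frame needs a further $\sigma$ bits. ∎

### A.2 Encoding sets of literals

Split the $2n$ literals into $K$ buckets of at most $2W$ literals each. Encode a set $y$ with $|y|\le K$ by listing, for each bucket, the offsets of its members in increasing order, followed by a separator. Padded with blanks, this is a word of $2K$ symbols and $O(K\log(2W))$ bits. Validity of a word and membership in $y$ are decidable in logarithmic space.

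We pack bits into field elements as in [9]. Let $b=\lceil\log n\rceil$. The parameter $q\ge b$ is fixed below and satisfies $q=O(\log n)$. Identify $\{0,1\}^b$ with a subset of $\mathbb F$ by appending zeros. Cutting the word into $b$-bit pieces gives $\mathrm{code}(y)\in\mathbb F^m$, where
$$mq=O(K\log(2W)+\log n).$$
Each bit of a piece is given by a univariate polynomial of degree less than $2^b\le2n$. Lagrange's formula evaluates this polynomial anywhere in $\mathbb F$ in space $O(\log n)$.

### A.3 A polynomial for one step

Fix $j$. For a set $C$ of literals and a literal $\xi$, consider two predicates of the bits that encode $y_1,\dots,y_{j-1}$. Writing $A'=A_0\cup y_1\cup\dots\cup y_{j-1}\cup C$, they are:

- $\mathrm{Step}_{C,\xi}$: $A'$ is a partial assignment, it is not a leaf, and $\xi\in H(I,A')$.
- $\mathrm{Leaf}_C$: $A'$ is a partial assignment and a leaf.

Both are false on invalid words. The words have total length $O(n\log n)$. By frugality, each predicate is computed in space $O(s)$ and time $\tau=\mathrm{poly}(n)$, with bounds independent of $K$. Take $\tau$ to be a power of two. Give the machine a unique accepting configuration, and let halting configurations be their own successors.

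Form its transition matrix, indexed by configurations of $O(s)$ bits. If a configuration scans an encoding bit $\zeta$, its row is $1-\zeta$ times the unit vector of its 0-successor, plus $\zeta$ times that of its 1-successor. Any other row is the unit vector of the successor.

The start-to-accept entry of the $\tau$-th power is a polynomial of degree at most $\tau$ that agrees with the predicate on Boolean inputs. Substitute the bit polynomials of Section A.2. This gives polynomials in $Z=(Z_1,\dots,Z_{j-1})\in(\mathbb F^m)^{j-1}$ of degree at most $2n\tau$, which we again call $\mathrm{Step}_{C,\xi}$ and $\mathrm{Leaf}_C$.

To evaluate them at any $Z$, compute the matrix entry by recursive squaring, summing over the middle configuration. There are $O(\log n)$ levels of $O(s)$ bits each, so the space is $O(s\log n)$.

### A.4 A polynomial for one window

The heuristic chooses the order of the literals in a window, and storing that order would take about $K\log K$ bits. We sum over midpoints instead.

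Fix $y$ with $|y|\le K$. For $C\subseteq D\subseteq y$, define $\Pi(C,C)=1$ and $\Pi(C,C\cup\{\xi\})=\mathrm{Step}_{C,\xi}$ for $\xi\notin C$. When $|D\setminus C|\ge2$, define
$$\Pi(C,D)=\sum_{E}\Pi(C,E)\,\Pi(E,D),$$
where $E$ ranges over the sets with $C\subset E\subset D$ and $|E\setminus C|=\lfloor|D\setminus C|/2\rfloor$. Let $V_y=\Pi(\emptyset,y)$ if $|y|=K$, and $V_y=\Pi(\emptyset,y)\,\mathrm{Leaf}_y$ otherwise.

*Value.* Suppose $Z$ consists of the codes of a path from $A_0$ ending at $A_{j-1}$. By induction, $\Pi(C,D)$ counts modulo two the orderings of $D\setminus C$ in which every literal passes the step test after its predecessors have been added to $C$. Indeed, each ordering determines exactly one midpoint $E$. Since downward paths are unique, the count for $\Pi(\emptyset,y)$ is zero or one. Hence
$$V_y(Z)=1\ \text{ if } y\in N(A_{j-1}),\qquad V_y(Z)=0\ \text{ otherwise}.\tag{4}$$

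*Degree.* The degree of $V_y$ is at most $2n\tau(K+1)$. Fix $q=O(\log n)$ with $q\geq b$ and $2^q-1>2n\tau(n+1)$.

*Space.* At recursion depth $i$, store $E$ as a bit vector indexed by $D\setminus C$, which has at most $\lceil K/2^i\rceil$ elements. With the counters and field elements, the stack takes $O(K+\log^2n)$ bits.

To locate a literal relative to the current pair $(C,D)$, find its rank in $y$ and walk down the stack. At each level it either falls before the active part, falls after it, or receives a new rank inside it. This takes $O(\log n)$ space. So $V_y$ can be evaluated at any point in space $O(K+s\log n)$, given $\mathrm{code}(y)$.

### A.5 Combining the windows

For $j\le J$ define
$$G_j(Z)=\sum_{|y|\le K,\ gy=\eta_j}V_y(Z)\cdot\mathrm{code}(y).$$
Its degree is less than $2^q-1$. Enumerating the codes evaluates any coordinate in space $\sigma=O(K\log(2W)+s\log n)$.

Apply Lemma A.1 with $r=\lceil\sqrt W\rceil$. Since $K\le2n/W$, every coordinate of $Y_j=G_j(Y_1,\dots,Y_{j-1})$ is computable in space
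$$O\big(\sqrt W\,(K\log(2W)+s\log n)+W\log n\big)=O(S(W)).$$

The vectors $Y_j$ are well defined for all hints, but they need not encode a path. The machine therefore checks, for $j=1,\dots,J$ in order, that $Y_j=\mathrm{code}(y_j)$ for a set $y_j$ with $gy_j=\eta_j$ and $V_{y_j}(Y_1,\dots,Y_{j-1})=1$. It fails at the first violation. This needs $O(\sigma)$ further bits. If all checks pass, then (4) and induction show that $y_1,\dots,y_J$ is a path with hints $\eta$. The machine outputs $A_0\cup y_1\cup\dots\cup y_J$ bit by bit.

Finally, suppose that an isolated path $y_1,\dots,y_J$ exists, and that $Y_i=\mathrm{code}(y_i)$ for all $i<j$. By (4), only $y_j$ contributes to the sum defining $G_j$, so $Y_j=\mathrm{code}(y_j)$. By induction all checks pass, and the output is this path's endpoint. ∎

## Appendix B: Implementing the quantum subroutines

### B.1 The walk operator

Store a string $x$ as the integer with binary expansion $1x$. Montanaro's walk step is a product of two reflections. One acts separately on each triple $\{x,x0,x1\}$ with $x$ at even distance from the root of the search. The other does the same at odd distance and fixes the root.

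To apply either one, reversibly convert the current string into the pair consisting of $x$ and its position in the triple. Compute whether $x$ is the root, whether it is marked, and which members of the triple lie in $\Lambda$. These bits determine the $3\times3$ operator to apply to the position register. Apply it and undo the computation.

This takes $O(1)$ circuit calls and $O(\ell)$ qubits. Phase estimation adds $O(\log(M\ell))$ qubits, and repetitions reuse the device.

### B.2 Reversible simulation

Take the machine of Lemma 2.3 to have sequential input tapes. Its configuration graph then has $2^{O(S)}$ vertices and bounded degree, and the neighbours of a configuration depend on $O(1)$ bits of $z$. The component of the initial configuration is a tree with exactly one halting configuration.

The construction of [16] gives a permutation $\pi$ of the pairs (configuration, incident edge), one cycle of which is an Euler tour of this tree. Both $\pi$ and $\pi^{-1}$ can be added into a second register by a table of $2^{O(S)}$ controlled gates, so $\pi$ can be applied in place.

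Starting at the initial configuration, apply $\pi$ as many times as there are possible pairs, and count the visits to accepting configurations. Flip the output bit if the count is positive, and run the computation backwards. This uses $O(S)$ ancillas and $2^{O(S)}$ gates.
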